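# A Lower Bound for Personalized Federated Learning with Shared Momentum and Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In personalized federated learning every worker trains its own model, yet momentum is often aggregated across workers. We ask whether shared momentum and adaptive step sizes can replace a private momentum vector. In the methods we study, a worker updates its model by subtracting nonnegative combinations of the current round's gradients and adding arbitrary combinations of aggregated vectors. The gradient weights sum to at most $\Lambda/\beta$ in each inner step and are unbounded in the last step of a round. They are chosen by a common, reflection-invariant rule that may know the worker's entire loss. For convex $\beta$-smooth losses with minimizers within distance $D$, in a sufficiently large dimension, we prove that every such method has worst-case error $\Omega(\beta D^2/((1+\Lambda)K^{p}))$ after $K$ rounds, for an absolute constant $p<2$. Rounds of $\tau$ local Nesterov steps have $\Lambda\le\tau^2$, while private momentum attains $O(\beta D^2/(\tau K)^2)$. The proof constructs, for each $K$ and $\Lambda$, one function that is hard for all weights at once. In particular, no choice of nonnegative step sizes, even with full knowledge of the function, gives gradient descent Nesterov's worst-case rate.

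**Index Terms**—Federated learning, Personalization, Momentum, Adaptive step size, Lower bound

## 1 Introduction

Federated Learning (FL) lets devices train models without pooling their data [2]. When the data are non-i.i.d., one model may serve the workers poorly, so Personalized Federated Learning (PFL) gives each worker its own [3]. Momentum is the standard way to speed up training, and many FL algorithms aggregate it along with the model.

Fu, Yang, Hu and Bao [1] argue that an aggregated momentum is a poor match for personalized models. Their algorithm, pFedMo, gives each worker a mixture of the aggregated momentum and the momentum of a model trained at the aggregator. A scalar score sets the mixture. Their analysis does not show that personalizing the momentum is necessary, or that a scalar is enough to do it.

It is easy to make shared momentum useless: if two workers move in opposite directions, their momenta cancel. The difficulty is that the workers can still adapt their step sizes, and step sizes alone can accelerate. They give the optimal rate $K^{-2}$ on quadratics [11] and about $K^{-1.27}$ on all smooth convex functions [12]. Recent lower bounds rule out $K^{-2}$ for *predetermined* step sizes [14]–[16], by building the hard function from the schedule. A personalized method chooses its steps after seeing its loss, so those bounds do not apply to it.

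We reverse the order of the quantifiers by fixing the function before the steps. The contributions are as follows.

- For each horizon $K$ and inner step budget $\Lambda$, we construct one smooth convex function on which *every* sequence of $K$ rounds with nonnegative weights within that budget has error $\Omega(1/((1+\Lambda)K^p))$, where $p<2$ (Theorem 3). To our knowledge, this is the first polynomial separation from Nesterov's rate that covers all adaptive nonnegative step sizes for gradient descent.
- We deduce that, for the methods of Section 3, no number of aggregated momenta and no choice of scores can replace a private momentum vector (Theorem 4).

The gap $2-p$ that we obtain is very small, and the dimension is very large.

Section 2 reviews related work. Section 3 defines the methods, and Section 4 states the results. Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendices.

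## 2 Related Work

### 2.1 Personalized Federated Learning

Common approaches split the parameters into shared and personal parts [4], or penalize the distance between personal models. Hanzely *et al.* [5] give lower bounds and optimal accelerated methods for the penalized formulation. Their bounds let a worker use the span of its whole history, so they do not distinguish private from shared momentum.

### 2.2 Momentum in Federated Learning

Momentum has been placed at the workers [7], at the aggregator [8], or at both [9]. Limits of momentum under heterogeneity are studied in [10]. These works train one global model.

### 2.3 Acceleration without Momentum

Young [11] obtained acceleration on quadratics with Chebyshev steps. Altschuler and Parrilo obtained the exponent $\log_2(1+\sqrt2)$ for smooth convex functions [12], and full acceleration by random steps for separable strongly convex functions [13]. Ma and Chen [14] and Jung, Cho and Yun [15] proved lower bounds for predetermined schedules. Jeong and Hong [16] show that the exponent of [12] is sharp for such schedules. These are the closest results to ours. Their exponents are much stronger, but they do not cover steps that depend on the function.

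We borrow three tools. Maxima of pieces with separate coordinates go back to Nemirovsky and Yudin [17]. Smoothing a hard function by infimal convolution appears in [14], [18]. Averaging $\log|1-h\lambda|$ over the curvature $\lambda$ is the potential-theoretic view used in [13].

## 3 Algorithm Class

### 3.1 Problem Formulation

There are $N$ workers with equal data sizes, where $N$ is even. Worker $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a personalized model $x_i^k$ after round $k$, with $x_i^0=0$. The global loss is $F=\frac1N\sum_iF_i$. The personalized error after $K$ rounds is

$$\mathcal E_K=\frac1N\sum_{i=1}^N\big(F_i(x_i^K)-\min F_i\big).$$

This is the case of partial personalization [4] in which the losses depend only on the personal parameters.

**TABLE 1. Key Notations**

| Symbol | Meaning |
|---|---|
| $K$, $\tau$ | number of rounds, local steps per round |
| $\beta$, $D$ | smoothness, bound on the distance to a minimizer |
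| $w_{t,s}$ | weight of gradient $s$ in local step $t$ |
| $\Lambda$ | budget for the inner steps |
| $h$ | total weight in the last step of a round |
| $\mathcal S$ | space of shared vectors |

### 3.2 Shared-Momentum Methods

#### 3.2.1 Aggregator Update

The aggregator maintains a linear subspace $\mathcal S$. It is the smallest subspace that contains all averages over workers of the local iterates and local gradients computed so far, and that contains $\nabla F(s)$ for every $s\in\mathcal S$.

By momentum we mean a velocity, that is, a difference of iterates. Every aggregated momentum lies in $\mathcal S$. So do the iterates and momentum of a representation model trained on $F$ itself, which idealizes the public dataset of [1].

#### 3.2.2 Worker Update

In round $k$, worker $i$ sets $x_i^{k,0}=x_i^{k-1}$ and computes

$$x_i^{k,t}=x_i^{k,0}-\sum_{s<t}w_{t,s}\nabla F_i(x_i^{k,s})+m_i^{k,t},\qquad m_i^{k,t}\in\mathcal S,\quad t=1,\dots,\tau. \tag{1}$$

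It then keeps $x_i^k=x_i^{k,\tau}$. The vectors $m_i^{k,t}$ are arbitrary, so they may be personalized by any scores. The weights may change with the round and satisfy

$$w_{t,s}\ge0,\qquad \sum_{s<t}w_{t,s}\le\Lambda/\beta\quad\text{for }t<\tau. \tag{2}$$

The total weight $h=\sum_s w_{\tau,s}$ of the last step is unrestricted.

Two examples show the range of this class.

- Gradient descent with arbitrary nonnegative steps has $\tau=1$ and $\Lambda=0$.
- Consider local Nesterov steps with learning rate $\eta\le1/\beta$ and momentum factors in $[0,1]$, started from a shared momentum. They have $0\le w_{t,s}\le\eta(t-s+1)$, so $\Lambda=\tau^2$ suffices. The last step may be replaced by any nonnegative combination of the round's gradients.

## 4 Theoretical Results

### 4.1 Preliminaries

**Assumption 1.** *Each $F_i$ is convex and $\beta$-smooth, and has a minimizer of norm at most $D$.*

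**Assumption 2.** *All workers choose their weights by the same rule. The rule may use a shared random seed, the entire function $F_i$, the worker's history and the shared vectors. Its output is unchanged when $F_i(x)$ is replaced by $F_i(-x)$ and all these vectors are negated.*

Assumption 2 allows exact line search and any rule based on loss values, norms and inner products. It places no restriction on $m_i^{k,t}$.

The proof starts from a property of quadratics. At curvature $\lambda$, a step $h$ multiplies the error by $|1-u|$, where $u=h\lambda$. Moreover,

$$\int_0^\infty\log|1-u|\;u^{-3/2}\,du=0. \tag{3}$$

This exact balance between shrinking and growing steps underlies the rate $K^{-2}$. It depends on the steps with $u\approx1$, which almost annihilate the error. We construct functions whose gradient keeps a small component transverse to the error along nearly every trajectory. Annihilation then fails, and the balance tips.

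Let $\theta>0$ be a sufficiently small absolute constant, and put

$$\delta=\theta^{3/2},\qquad \nu=\theta^{7/8},\qquad\text{so that}\qquad \theta^2\ll\nu^2\ll\delta\ll\theta .$$

In the construction and the appendices, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$ and hide only absolute constants. Until Theorem 3 we take $\beta=1$.

### 4.2 Virtual Update

As in [1], [19], we compare the real update with a virtual one. Here the virtual update is defined first, and the loss is then built to produce it.

Fix $K$ and a bound $H\ge1$. A point is $z=(x,\ell)$. Both $x$ and $\ell$ have coordinates $(n,q)$, with *block* $n\in\{0,\dots,K+1\}$ and *cell* $q\in\{-J,\dots,J\}$. Write $e_{n,q}$ for the coordinate vectors and put $r_q=e^{q\delta}$. Choose $J$ so that

$$[(\theta/4)^K,(2+2H)^K]\subset[r_{-J},r_{J-3}].$$

Fix an array $\sigma$ of *thresholds* $\sigma_{n,q}$, each taken from the grid $\{\frac14+m\theta:m\in\mathbb Z\}\cap[\frac14,\frac12]$.

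A *virtual run* has at most $K$ steps. It starts at $z^0=(-e_{0,0},0)$ with *label* $1$. Suppose the current state $z$ has label $n$. Let $r=\|x\|$, and define $j$ by $r_j\le r<r_{j+1}$. We call the coordinates $(n,j),(n,j+1)$ the *current pair*. A *virtual direction* is any vector

$$v=(\kappa x+\theta r\zeta,\ \nu r\chi) \tag{4}$$

with the following properties:

- $|\kappa-1|\le\delta$;
- $\zeta$ is supported on the current pair, its entries are at least $-\theta^4$, and their sum lies in $[0.99,1.01]$;
- $\chi$ is supported on $(n,j),(n,j+1),(n,j+2)$, its entries lie in $[0,1.01]$, and $\chi_{n,j+1}\ge0.99$.

A step of *length* $u\in[0,H]$ is $z^+=z-uv$. Thus

$$x^+=ax-u\theta r\zeta,\qquad a=1-\kappa u. \tag{5}$$

The label is then updated as follows.

1. If $a<0$, or if some entry of the pair has $|x^+_{n,q}|\ge\sigma_{n,q}\|x^+\|$, the label becomes $n+1$.
2. Otherwise, if both entries have $|x^+_{n,q}|\le(\sigma_{n,q}-\theta)\|x^+\|$, the label stays $n$.
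3. Otherwise the run is *discarded*, and $z^+$ is not counted as a state.

While the label is constant, the norm decreases and the run moves on to unused cells. The norm can rise only when the label changes, which supplies a new block of unused cells. Rule 3 keeps states with different labels apart.

Let $\mathcal C_n$ consist of $0$ and all balls with center $tx$ and radius $\theta^4t\|x\|$, where $t\ge0$ and $(x,\ell)$ is a state with label $n$ in any virtual run. For $n\ge1$ and $q<J$, define

$$W_{n,q}(z)=r_q\big(\theta x_{n,q}+\nu\ell_{n,q}+\nu\ell_{n,q+1}\big)-\tfrac14(\|x\|-r_q)^2-\tfrac14\operatorname{dist}(x,\mathcal C_n)^2,$$

$$\phi_\sigma(z)=\max\Big\{\tfrac18\|x\|^2,\ \tfrac12\|x\|^2+\max_{n,q}W_{n,q}(z)\Big\}.$$

Both $\|x\|^2-(\|x\|-r_q)^2=2r_q\|x\|-r_q^2$ and $\|x\|^2-\operatorname{dist}(x,\mathcal C_n)^2=\sup_{y\in\mathcal C_n}(2\langle x,y\rangle-\|y\|^2)$ are convex. Hence $\phi_\sigma$ is convex. The coordinates $\ell$ record which pieces have been used, and stop those pieces from becoming active again.

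For $0<\lambda\le1$, the Moreau envelope

$$\Phi_{\lambda,\sigma}(z)=\min_{z'}\Big\{\lambda\phi_\sigma(z')+\tfrac12\|z-z'\|^2\Big\}$$

is convex and $1$-smooth. Since $\phi_\sigma(0)=0$ and $\phi_\sigma\ge\frac18\|x\|^2$, it satisfies

$$\Phi_{\lambda,\sigma}(0)=0,\qquad \Phi_{\lambda,\sigma}(z)\ge\tfrac{\lambda}{10}\|x\|^2. \tag{6}$$

### 4.3 Convergence Analysis

A *plain round* is an update (1) on a single function, with $m=0$ and weights satisfying (2). Put $\lambda_0=\theta^6/(1+\Lambda)$. We first show that the real update is a virtual update.

**Theorem 1.** *Let $0<\lambda\le\lambda_0$, and let $z$ be a state of a virtual run. A plain round on $\Phi_{\lambda,\sigma}$ that starts at $z$ ends at $z-h\lambda v$, where $v$ is a virtual direction. Given $z$, its label, $\lambda$ and the weights, $v$ does not depend on $\sigma$.*

*Proof.* See Appendix B. □

Next we bound how fast the error can shrink. Define the continuous function

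$$\Gamma(u)=\log\max\{|1-u|-2\delta u,\ \theta u/2\}-5\theta\big(2-|1-u|/\sqrt\theta\big)_+ .$$

**Theorem 2.** *Let $0<\lambda\le\lambda_0$. Fix the weights of $K$ plain rounds, with last-step totals $h_1,\dots,h_K\le H$. Run them on $\Phi_{\lambda,\sigma}$ from $z^0$, with independent uniform thresholds. Then*

$$\mathbb E_\sigma\,\Phi_{\lambda,\sigma}(z^K)\ge\frac\lambda{10}\exp\Big(2\sum_{k=1}^K\Gamma(h_k\lambda)\Big).$$

*Proof.* See Appendix C. □

A direct sum over $\lambda$ and $\sigma$ now gives a single deterministic function.

**Theorem 3.** *There are absolute constants $c>0$ and $p<2$ with the following property. For all $K\ge1$, $\Lambda\ge0$ and $\beta,D>0$, there are a dimension $d$ and a convex $\beta$-smooth $f:\mathbb R^d\to\mathbb R$ with a minimizer of norm at most $D$ such that, for every $\tau$, every sequence of at most $K$ plain rounds from $0$ ends at a point $x$ with*

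$$f(x)-\min f\ \ge\ \frac{c\,\beta D^2}{(1+\Lambda)K^{p}}. \tag{7}$$

*Proof.* See Appendix D. □

The weights in Theorem 3 may be chosen after $f$. With $\Lambda=0$ and $\tau=1$, the theorem covers the best iterate of gradient descent under exact line search, Polyak steps, Barzilai–Borwein steps, or any other rule with nonnegative steps.

**Theorem 4.** *For all $K\ge1$, $\Lambda\ge0$, $\beta,D>0$ and even $N$, there are a dimension $d$ and losses satisfying Assumption 1 on which every method (1)–(2) satisfying Assumption 2 has*

$$\mathcal E_K\ge\frac{c\,\beta D^2}{(1+\Lambda)K^p}$$

*for every value of its random seed.*

*Proof.* Take $f$ from Theorem 3. Give odd workers the loss $f(x)$ and even workers the loss $f(-x)$. The global loss is even, so $\nabla F(0)=0$.

We claim that $\mathcal S=\{0\}$ throughout, that workers of equal parity have equal iterates, and that workers of opposite parity have opposite iterates. This holds initially. If it holds before a local step, the gradients are opposite as well, and their average is zero. Assumption 2 then gives all workers the same weights, and every $m_i^{k,t}$ is zero. So the new iterates have the claimed symmetry and average to zero.

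Each worker therefore runs plain rounds on $f$ or on its reflection, and (7) applies. □

Suppose instead that each worker keeps its own momentum across rounds. Nesterov's method then gives $\mathcal E_K\le2\beta D^2/(\tau K+1)^2$ [6, Theorem 4.4]. For $\Lambda=\tau^2$, the bound of Theorem 4 is larger by a factor $\Omega(K^{2-p})$, uniformly in $\tau$.

## 5 Discussion

**Relation to pFedMo.** Theorem 4 supports the view in [1] that momentum should be personalized. It also shows that, within our class, reweighting shared momenta by scores does not suffice. pFedMo itself overwrites the worker's model with a combination of shared vectors. On our instance, with a representation model trained on $F$, this resets every model to $0$.

**Restrictions on the methods.** We do not cover negative gradient weights, or updates that rescale the personal model, such as shrinking it toward the average. Assumption 2 cannot be dropped for our instance. Without it, the two halves of the workers could take turns using $\mathcal S$ as private memory.

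**Restrictions on the instance.** The dimension depends on $K$ and $\Lambda$. The losses are not strongly convex, and we do not impose the Lipschitz and bounded-diversity assumptions of [1].

**The exponent.** We do not determine the best exponent. For gradient descent with adaptive nonnegative steps, it lies between $\log_2(1+\sqrt2)$ [12] and our $p<2$.

## 6 Conclusion

For each horizon and inner step budget, we constructed one smooth convex function that defeats every nonnegative choice of weights. As a result, methods of the form (1)–(2) with a common reflection-invariant rule fall polynomially short of the rate that one private momentum vector provides. The sharp exponent and the effect of negative weights remain open.

## Appendix A: Geometry of Virtual Runs

The *entry state* of label $n$ is the first state of a run with that label. In a state with label $n$, write $x=b+\xi$, where $\xi$ is block $n$ and $b$ consists of the earlier blocks. Steps that keep the label have $a\ge0$. Hence $b$ is a nonnegative multiple of the $x$-part of the entry state.

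**Lemma 1.** *Consider a state with label $n$, norm $r$ and current cells $j,j+1$.*

*(a) We have $\ell\le0$. All blocks after $n$ vanish, and $\xi$ vanishes on cells below $j$. The entries of $x$ on the current pair are $O(\theta\delta r)$. The entries $\ell_{n,j},\ell_{n,j+1},\ell_{n,j+2}$ are $O(\nu\delta r)$.*

*(b) Every step from this state satisfies $\|x^+\|\ge r\max\{|1-u|-2\delta u,\ \theta u/2\}$.*

*(c) For states $x^s,x^t$ of one run with $s\le t$, the intervening multipliers satisfy*
$$|a_s\cdots a_{t-1}|\,\|x^s\|\le(1+\theta^2)\|x^t\|.$$

*(d) The positive part of $\xi$ has norm $O(\theta^4r)$, and $|x_{n,q}|\le(\sigma_{n,q}-\frac34\theta)r$ for all $q$.*

*(e) If the state is an entry state, block $n-1$ has two adjacent cells below which it vanishes. Their entries sum to at most $-\theta r/2$, and each is at most $O(\delta r)$.*

*Proof.* (a) A step that keeps the label has $0\le a\le1$. Since $\|\zeta\|\le1.02$, it satisfies

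$$\|x^+\|\le(1-\kappa u+1.02\,\theta u)\|x\|\le e^{-0.9u}\|x\|. \tag{8}$$

So the current cells never move up while the label is constant. This gives the claims about supports, and $\ell\le0$ follows from $\chi\ge0$. An earlier step with label $n$ touches a cell among $j,j+1,j+2$ only if it starts at a norm in $[r,e^{3\delta}r]$. By (8), such steps have total length at most $4\delta$. The bounds on the entries follow from (4) and (5).

(b) By (a), $|\langle\zeta,x\rangle|=O(\theta\delta r)$. Therefore

$$\|x^+\|\ge|\langle x^+,x\rangle|/r\ge(|1-u|-2\delta u)r.$$

This proves (b) for $u\le\frac12$. For $u\ge\frac12$ we have $|a|\le1.01u$, so on the current pair

$$x^+_{n,q}=-u\theta r\,(\zeta_{n,q}+O(\delta)). \tag{9}$$

These two entries sum to at most $-0.98\,u\theta r$, which gives $\|x^+\|\ge u\theta r/2$.

In particular, every step changes the norm by a factor in $[\theta/4,2+2H]$. By induction, runs stay within the range of cells.

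(c) Let $Q$ be the set of coordinates that belong to the current pair at some time from $s$ on. By (a) and (8), the restriction of $x^s$ to $Q$ is supported on the pair at time $s$. It therefore has norm $O(\theta\delta)\|x^s\|$. Outside $Q$ we have $x^t=a_s\cdots a_{t-1}x^s$. Comparing norms outside $Q$ proves (c).

(d) We have $\xi=-\sum_sc_s\zeta_s$ with $c_s\ge0$. Let $P$ and $M$ be the corresponding sums of the positive and negative parts of the $\zeta_s$, so that $\xi=M-P$. A negative entry of $\zeta_s$ is at least $-\theta^4$, and the other entry is then at least $0.99$. Thus $M_q\le2\theta^4(P_{q-1}+P_{q+1})$. It follows that $\|M\|\le4\theta^4\|P\|$ and $\|P\|\le2r$, which proves the first claim.

For the second claim, consider the last step whose pair contained $(n,q)$. If there is none, the entry is zero. Otherwise, rule 2 bounded the entry by $\sigma_{n,q}-\theta$ times the norm after that step. By (c), this ratio has since grown by a factor of at most $1+\theta^2$.

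(e) The claim is clear for $z^0$. A step with $u<\frac12$ has $a>0$ and produces pair entries of size $O(\theta)\|x^+\|$, so it keeps the label. Hence a step that changes the label has $u\ge\frac12$. If it starts at norm $r'$, then $u\theta r'/2\le\|x^+\|\le1.1\,ur'$. Now (a) and (9) give (e). □

**Lemma 2.** *Let $x$ and $x'$ come from states with different labels, in any two runs with the same thresholds. Then*
$$\big\|\,x/\|x\|-x'/\|x'\|\,\big\|\ge\theta/25.$$

*Proof.* We first show that nonnegative multiples $b,\tilde b$ of two entry states with the same label satisfy

$$\|b+\tilde b\|\ge\theta\|\tilde b\|/10. \tag{10}$$

This is clear unless $\|b\|/\|\tilde b\|\in[\frac12,2]$. In that case, take the lower of the two pairs of cells given by Lemma 1(e). On this pair, one vector has entries summing to at most $-\theta\|\tilde b\|/4$. The other has entries at most $O(\delta)\|\tilde b\|$. This proves (10).

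Now rescale $x=b+\xi$ and $x'=b'+\xi'$ to unit norm, and let their labels be $n<n'$. The vector $x$ vanishes after block $n$. So we are done if $\|\xi'\|\ge\theta/10$, and we may assume $\|b'\|\ge1-\theta^2/100$. If $n'\ge n+2$, block $n'-1$ of $b'$ has norm at least $\theta/4$ by Lemma 1(e), and we are done again.

Let $n'=n+1$. Then $b'$ is a positive multiple of the result of a step (5) from a state $\tilde x=\tilde b+\tilde\xi$ with label $n$. If an entry of that step's pair reached its threshold, then $|b'_{n,q}|\ge\sigma_{n,q}\|b'\|$. Lemma 1(d) then gives $\|x-x'\|\ge\theta/2$.

Otherwise the label changed because $a<0$, and both pair entries of $b'$ have absolute value at most $\|b'\|/2$. Off the pair, $b'$ therefore has norm at least $0.7$. There it equals $-t\tilde x$ for some $t>0$, and $t\|\tilde x\|\le2$ by Lemma 1(c). At least one of two cases holds.

- *$\|t\tilde b\|\ge0.4$.* On the blocks before $n$, we have $x-x'=b+t\tilde b$. By (10), its norm is at least $\theta/25$.
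- *The part of $t\tilde\xi$ off the pair has norm at least $0.4$.* On those coordinates, $x-x'=\xi+t\tilde\xi$. By Lemma 1(d), both terms are nonpositive up to an error of norm $O(\theta^4)$. So their sum has norm at least $0.39$. □

We record two consequences for a state with label $n$ and norm $r$. For every label $n'\ne n$ and every cell $q$,

$$\operatorname{dist}(x,\mathcal C_{n'})\ge\theta r/100,\qquad x_{n',q}\le\operatorname{dist}(x,\mathcal C_{n'})+O(\theta^4r). \tag{11}$$

Since $0\in\mathcal C_{n'}$, only points of $\mathcal C_{n'}$ of norm at most $2r$ affect the distance. The first inequality follows from Lemma 2, because the distance from a unit vector to a ray is at least half its distance to the ray's unit vector. The second holds because every $y\in\mathcal C_{n'}$ has $y_{n',q}\le O(\theta^4)\|y\|$, by Lemma 1(d).

## Appendix B: Proof of Theorem 1

Let $z$ have label $n$, norm $r$ and current cells $j,j+1$. Let $B$ be the ball of radius $\theta^4r$ around $z$.

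**Step 1: only the current pair is active on $B$.** If $r_q\notin[r/2,2r]$, the radial term dominates. Since $\ell\le0$ at $z$, we get $W_{n',q}\le-r^2/20$ throughout $B$, for every $n'$.

All remaining functions $W_{n',q}$ are $O(r)$-Lipschitz on $B$. They therefore vary by $O(\theta^4r^2)=o(\delta^2r^2)$ there, and it suffices to compare them at $z$.

*The current pair.* The distance term is zero. By Lemma 1(a), the linear term is $O(\nu^2\delta r^2)=o(\delta^2r^2)$. One of the two radii is within $(\frac12+o(1))\delta r$ of $r$. Hence

$$\max\{W_{n,j},W_{n,j+1}\}\ge-(\tfrac1{16}+o(1))\delta^2r^2 .$$

*Other cells of block $n$.* Here $|r-r_q|\ge(1-o(1))\delta r$. The linear term is at most $O(\theta^5r^2)$, by Lemma 1(d) and $\ell\le0$. Hence $W_{n,q}\le-(\frac14-o(1))\delta^2r^2$.

*Blocks $n'>n$.* The linear term is zero. By (11), $W_{n',q}\le-\frac14(\theta r/100)^2$.

*Blocks $n'<n$.* Let $\Delta=\operatorname{dist}(x,\mathcal C_{n'})$. Let $U$ be the total length of the past steps whose pair contained $(n',q)$. Such a step, of length $u$, lowered $\ell_{n',q}+\ell_{n',q+1}$ by at least $0.9u\nu r_q$. So $\ell$ contributes at most $-U\nu^2r^2/5$ to $W_{n',q}$.

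Suppose $U\le\frac14$. Each of these steps retained at least half the norm. By Lemma 1(c), its contribution to the present value of $x_{n',q}$ is $O(u\theta r)$. Thus $\theta r_qx_{n',q}=O(U\theta^2r^2)$. As $\theta^2\ll\nu^2$, the whole linear term is nonpositive.

Suppose $U>\frac14$. By (11),

$$\theta r_qx_{n',q}\le2\theta r\Delta+O(\theta^5r^2)\le\tfrac18\Delta^2+9\theta^2r^2,$$

and $9\theta^2\le U\nu^2/5$.

In both cases, $W_{n',q}\le-\frac18\Delta^2\le-\frac18(\theta r/100)^2$.

Since $\delta\ll\theta$, the maximum in $\phi_\sigma$ is attained on the current pair throughout $B$. The term $\frac18\|x\|^2$ is inactive there, and the distance to $\mathcal C_n$ vanishes. So on $B$, $\phi_\sigma$ equals the convex function

$$\psi(z)=\max_{q\in\{j,j+1\}}\Big\{\tfrac12\|x\|^2-\tfrac14(\|x\|-r_q)^2+r_q(\theta x_{n,q}+\nu\ell_{n,q}+\nu\ell_{n,q+1})\Big\},$$

which does not depend on $\sigma$.

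**Step 2: all gradients in the round are virtual directions.** Let $z_0=z,z_1,\dots,z_{\tau-1}$ be the query points. We prove by induction that $\nabla\Phi_{\lambda,\sigma}(z_t)=\lambda v_t$, where $v_t$ is a virtual direction at $z$ that does not depend on $\sigma$.

By (2), (4) and the induction hypothesis, $\|z_t-z\|\le2\theta^6r$. Moreover,

$$x_t=(1+O(\theta^6))x+\theta r\omega,$$

where $\omega$ is supported on the current pair and $\|\omega\|=O(\theta^6)$.

Let $z'$ minimize $\lambda\psi(\cdot)+\frac12\|z_t-\cdot\|^2$. Subgradients of $\psi$ on $B$ have norm at most $2r$, so $\|z'-z_t\|\le2\lambda r$. Thus $z'$ lies in the interior of $B$, and it is also the minimizer in the definition of $\Phi_{\lambda,\sigma}(z_t)$. It follows that $v_t=(z_t-z')/\lambda$ belongs to $\partial\psi(z')$ and does not depend on $\sigma$.

For some convex weights $\pi_j,\pi_{j+1}$, we therefore have

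$$v_t=\Big(\kappa'x'+\theta\sum_q\pi_qr_qe_{n,q},\ \ \nu\sum_q\pi_qr_q(e_{n,q}+e_{n,q+1})\Big),$$

where $\kappa'=\frac12\sum_q\pi_q(1+r_q/\|x'\|)$ satisfies $|\kappa'-1|\le0.6\delta$. Since $z'=z_t-\lambda v_t$, the first component of $v_t$ equals

$$\frac{\kappa'x_t+\theta\sum_q\pi_qr_qe_{n,q}}{1+\lambda\kappa'}.$$

Substituting the expression for $x_t$ and using $r_q/r\in[e^{-\delta},e^\delta]$ shows that $v_t$ has the form (4). This completes the induction.

The round ends at $z-\lambda\sum_sw_{\tau,s}v_s$. Virtual directions at $z$ form a convex set, so this point has the required form. □

## Appendix C: Proof of Theorem 2

By Theorem 1, the real iterates form a virtual run with step lengths $u_k=h_k\lambda$ until that run is discarded. Up to that time, they depend on $\sigma$ only through the label rules.

We reveal thresholds only when they are needed. The threshold of a pair entry can affect the label rules only if $a\ge0$ and $|x^+_{n,q}|>\|x^+\|/5$. This forces $|1-u|\le\sqrt\theta$, for two reasons:

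- If $u>1+\sqrt\theta$, then $a<0$.
- If $u<1-\sqrt\theta$, then $\|x^+\|\ge\sqrt\theta\,r/2$, while the pair entries are $O(\theta r)$.

After a step that needs a threshold, the run is discarded, or its label changes, or by (8) its norm falls by a factor of at least $e^{0.45}$. In each case that coordinate never belongs to the current pair again. So each threshold is needed at most once, and at that moment it is uniform given the past.

The point $x^+$ is determined before the new thresholds are revealed. Discarding requires

$$\sigma_{n,q}-\theta<|x^+_{n,q}|/\|x^+\|<\sigma_{n,q}$$

for one of the two entries. For each entry, at most one of the at least $1/(4\theta)$ grid values satisfies this. Hence a step discards the run with conditional probability at most $8\theta$, and with probability zero unless $|1-u|\le\sqrt\theta$.

Let $I_k$ indicate that the run has survived $k$ steps. Lemma 1(b) and $1-8\theta\ge e^{-10\theta}$ give

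$$\mathbb E\big[I_k\|x^k\|^2\big]\ge e^{2\Gamma(u_k)}\,\mathbb E\big[I_{k-1}\|x^{k-1}\|^2\big].$$

Iterating from $\|x^0\|=1$ and applying (6) proves the theorem. □

## Appendix D: Proof of Theorem 3

**Lemma 3.** *For a sufficiently small fixed $\theta$, there are constants $\alpha\in(\frac12,1)$ and $C$ with the following property. For all $K,H,\lambda_0$, there is a finitely supported probability measure $\mu$ on $[\lambda_0K^{-1/\alpha},\lambda_0]$ such that*

$$\int\Gamma(h\lambda)\,d\mu(\lambda)\ge-C/K\qquad\text{for all }h\in[0,H].$$

*Proof.* To verify (3), substitute $u=s^2$. The function $s^{-2}\log|1-s^2|$ has the antiderivative

$$-s^{-1}\log|1-s^2|-\log\Big|\frac{1+s}{1-s}\Big|.$$

This extends continuously to $s=1$ and vanishes at $0$ and $\infty$.

We now compare $\Gamma(u)$ with $\log|1-u|$ under the weight $u^{-3/2}$.

- On $|1-u|\le\theta/8$, the difference is at least $\log(4u)-10\theta\ge1$. This region contributes at least $\theta/5$.
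- Elsewhere, the logarithmic term of $\Gamma$ is at least $\log|1-u|-4\delta u/|1-u|$. The resulting loss is $O(\delta\log(1/\theta))$.
- The last term of $\Gamma$ loses $O(\theta^{3/2})$ in total.

Both losses are $o(\theta)$. By (3), $\int_0^\infty\Gamma(u)u^{-3/2}du>0$ for small $\theta$. Fix such a $\theta$, small enough also for the preceding proofs.

Near zero, $|\Gamma(u)|$ is bounded by a multiple of $u$. There is also a constant $C_1$ with $|\Gamma(u)-\log(1+u)|\le C_1$ for all $u\ge0$. By dominated convergence, some $\alpha\in(\frac12,1)$ satisfies $\int_0^\infty\Gamma(u)u^{-1-\alpha}du>0$.

The function $\Gamma$ is nonpositive up to $2/(1-2\delta)$ and nonnegative afterwards. Consequently,

$$\int_s^\infty\Gamma(u)u^{-1-\alpha}du\ge0\qquad\text{for every }s\ge0. \tag{12}$$

Put $\lambda_1=\lambda_0K^{-1/\alpha}$, and let $X$ satisfy $\Pr(X>\lambda)=(\lambda_1/\lambda)^\alpha$ for $\lambda\ge\lambda_1$. By (12) and $\Gamma(0)=0$, we have $\mathbb E\,\Gamma(hX)\ge0$ for all $h\ge0$.

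The event $X>\lambda_0$ has probability $1/K$. On this event,

$$\Gamma(hX)-\Gamma(h\lambda_0)\le2C_1+\log(X/\lambda_0),$$

and $\log(X/\lambda_0)$ has conditional mean $1/\alpha\le2$. Hence

$$\mathbb E\,\Gamma\big(h\min\{X,\lambda_0\}\big)\ge-(2C_1+2)/K .$$

Finally, $\Gamma(h\lambda)$ is uniformly continuous on $[0,H]\times[\lambda_1,\lambda_0]$. Rounding $\min\{X,\lambda_0\}$ to a fine enough finite grid loses at most another $1/K$. □

**The hard function.** Take $\beta=D=1$ first. The bound $H$ is chosen below and depends only on $K$ and $\lambda_0$. Take $\mu$ from Lemma 3. For each $\lambda$ in its support and each threshold array $\sigma$, put $\rho_{\lambda,\sigma}=\frac12\mu(\lambda)\Pr(\sigma)$. On separate groups of variables, define

$$f_0=\sum_{\lambda,\sigma}\rho_{\lambda,\sigma}\,\Phi_{\lambda,\sigma}\big(z_{\lambda,\sigma}/\sqrt{\rho_{\lambda,\sigma}}\big)+\frac12\sum_{m=0}^K\lambda_04^{-m}s_m^2 .$$

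This function is convex and $1$-smooth on a finite-dimensional space, with minimum $0$ at the origin. Start from

$$z_{\lambda,\sigma}=\sqrt{\rho_{\lambda,\sigma}}\,z^0,\qquad s_m=(2K+2)^{-1/2}.$$

This point has norm $1$. A plain round on $f_0$ acts on each group as a plain round with the same weights.

Fix any weights. By adding rounds with zero weights, we may assume that there are exactly $K$ rounds.

**Case 1: some $h_k>H$.** Consider a quadratic coordinate with curvature $\lambda\le\lambda_0$. By (2) and induction, each inner iterate is between $1-\lambda\Lambda$ and $1$ times the value at the start of the round. So the round multiplies the coordinate by $1-h\lambda g$, for some $g\in[0.99,1]$.

This factor has absolute value below $\frac14$ only if $h\lambda\in(0.75,1.27)$. In each round, that happens for at most one of the $K+1$ curvatures $\lambda_04^{-m}$. Hence some coordinate has all $K$ factors at least $\frac14$ in absolute value. One of its factors has absolute value at least $0.99H\lambda_04^{-K}-1$. We choose $H$ so large that this coordinate alone forces $f_0\ge1$.

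**Case 2: all $h_k\le H$.** Theorem 2, Jensen's inequality and Lemma 3 show that the final value satisfies

$$
\begin{aligned}
f_0&\ge\frac{\lambda_1}{20}\int\exp\Big(2\sum_k\Gamma(h_k\lambda)\Big)d\mu(\lambda)\\
&\ge\frac{\lambda_1}{20}\exp\Big(2\sum_k\int\Gamma(h_k\lambda)\,d\mu(\lambda)\Big)
\ \ge\ \frac{\theta^6e^{-2C}}{20\,(1+\Lambda)K^{1/\alpha}} .
\end{aligned}
$$

Both cases give (7) with $p=1/\alpha<2$ and $c=\theta^6e^{-2C}/20$. For general $\beta$ and $D$, take $f(x)=\beta D^2f_0(x/D+y^0)$, where $y^0$ is the starting point above. □

## References

[1] S. Fu, Z. Yang, C. Hu, and W. Bao, "Personalized federated learning with contrastive momentum."

[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] A. Z. Tan, H. Yu, L. Cui, and Q. Yang, "Towards personalized federated learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

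[4] K. Pillutla *et al.*, "Federated learning with partial model personalization," in *ICML*, 2022.

[5] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," in *NeurIPS*, 2020.

[6] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[7] Z. Yang, W. Bao, D. Yuan, N. H. Tran, and A. Y. Zomaya, "Federated learning with Nesterov accelerated gradient," *IEEE Trans. Parallel Distrib. Syst.*, 2022.

[8] J. Wang, V. Tantia, N. Ballas, and M. Rabbat, "SlowMo: Improving communication-efficient distributed SGD with slow momentum," in *ICLR*, 2020.

[9] A. Xu and H. Huang, "Coordinating momenta for cross-silo federated learning," in *AAAI*, 2022.

[10] "On the limits of momentum in decentralized and federated optimization," arXiv:2511.20168, 2025.

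[11] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[13] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[14] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[15] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

[16] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

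[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[19] S. Wang *et al.*, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019.
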